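# Optimal Competitive Ratios for Sample-Based Online Generalized Assignment with Recurring Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

We consider online generalized assignment with $D$-dimensional capacities, where $m$ item types arrive as Poisson processes of unknown rates and historical data cover an $h$-fraction of the horizon. Li, Wang and Yan gave a guarantee in terms of $D$, $m$, $h$ and the smallest expected number $N$ of arrivals of a type. Their ratio remains of order $1/D$ however large $N$ is. We replace it by bounds that are optimal for $D\ge3$. For every $N\ge1$ and arbitrarily many types, the best competitive ratio is $\Theta(\min\{1,\ln(1+N)/\ln\ln D\})$. Thus one expected arrival per type already improves $1/D$ to $1/\ln\ln D$, without historical data. As $N$ grows, the best ratio tends to $1/2$ if $\ln D\ll N$, and to $1/(J+1)$ if $N^{J-1}\ll\ln D\ll N^J$. When $N\gg\ln m$ it tends to one, and we determine the order of the loss for every size of historical data. Our main algorithm reserves capacity through a regularized configuration program and does not run in polynomial time in general.

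*Key words:* Online Generalized Assignment, Poisson Arrivals, Historical Data, Competitive Ratio

## 1. Introduction

In the online generalized assignment problem (GAP), items appear one by one, and each must at once be placed in a bin or discarded. A placement earns a reward and uses some of the bin's $D$ resources. In many applications, the same kinds of item appear repeatedly.

**Cloud computing.** Customers choose virtual machines from a catalog. One machine may fill much of a server, but each catalog entry is requested regularly.

**Task assignment.** A platform groups its workers by skill and location. There may be many groups, each supplying only a few workers per day.

Li et al. (2023) model such demand by Poisson processes with unknown rates. Their Theorem 1 gives a ratio of order $1/D$, with a stated success probability that is positive only if $N>4\ln(2m)$. Without historical data, their tuned ratio approaches $e^{-0.225}/(4D+2)$ as $N\to\infty$. The order $1/D$ looks natural, since it is optimal under random order (Naori and Raz 2019).

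We show that this barrier disappears once every type is expected to arrive at least once. Theorem 1 is our parametric guarantee. It holds in expectation, has no failure event, and does not involve $m$. Theorems 2 and 3 then identify the optimal ratio for $D\ge3$.

| Number of types | Regime | Optimal ratio |
|---|---|---|
| arbitrary | $N\ge1$ | $\Theta(\min\{1,\ln(1+N)/\ln\ln D\})$ |
| arbitrary | $N\to\infty$, $\ln D\ll N$ | $1/2-o(1)$ |
| arbitrary | $N\to\infty$, $N^{J-1}\ll\ln D\ll N^J$, fixed $J\ge2$ | $1/(J+1)+o(1)$ |
| at most $m$, $m\ge4$ | $N\ge\ln m$ | $1-\Theta\big(\min\{(\frac{\ln m}{N})^{1/3},(\frac{\ln m}{hN})^{1/2}\}\big)$ |

These ratios place no limit on computation. For fixed $D$ and $N\gg\ln m$, we also obtain ratios arbitrarily close to $1-1/e$ in polynomial time.

### 1.1. Related Work

The closest work is Li et al. (2023), whose model and sampling phase we adopt. Under random order, Naori and Raz (2019) obtain $e^{-1/4}/(4D+2)$, and Liu et al. (2023) incorporate historical data. For $D=1$, Klimm and Knaack (2025) obtain $1/6.52$, and Balkanski et al. (2026) obtain $1/5.59$ for one bin.

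For known, time-varying distributions, Jiang et al. (2021) obtain $1/(3+e^{-2})$ when $D=1$. Wang et al. (2026) obtain $\max\{1/(2D+1+e^{-2D}),\,4/(7D+8.056)\}$ and prove an upper bound of $1/(D+1)$. For edge-weighted matching with arbitrary known rates, a recent preprint (arXiv:2612.35387) places the optimal ratio between $0.7002$ and $0.70147$. These results, like the random-order ones, do not require types to recur.

Kesselheim et al. (2018) obtain $1-O(\sqrt{\log D/B})$ when every demand is at most a $1/B$ fraction of capacity. We allow an item to fill an entire bin.

Several of our ingredients have earlier sources. Following an offline plan is the idea of Feldman et al. (2009), and rounding configurations independently across bins is due to Fleischer et al. (2011). That regularization gives stability, and stability prevents overfitting, is a principle developed by Bousquet and Elisseeff (2002). Gupta and Kallus (2022) use the Poisson identity (2) below to analyze optimization with many small samples. Our rounding combines Maurey's averaging of independent samples (Pisier 1981) with randomized rounding (Raghavan and Thompson 1987). Our hard instances build on the conflicting groups of Babaioff et al. (2007) and Naori and Raz (2019), and on hashing (Carter and Wegman 1979).

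## 2. Preliminaries

There is a finite set $U$ of bins and a set $V$ of $m$ types. Placing an item of type $v$ in bin $u$ earns $w_{uv}$ and consumes $r_{uv}^d\ge0$ in dimension $d\in[D]$. These data are known. We delete pairs that have zero reward or do not fit in the empty bin, and we normalize all capacities to one. Vectors indexed by pairs vanish on deleted pairs.

We rescale the horizon $T$ to $[0,1]$. Type $v$ then arrives as a Poisson process of unknown rate $\mu_v=\lambda_vT\ge N$, independently of the other types. Our algorithms use $N$ only to choose parameters.

**Historical data.** The same processes are observed on $[-h,0)$, where $h\in[0,1]$. Those arrivals cannot be packed.

**Competitive ratio.** Let ALG be the expected online reward and OPT the expected offline optimum. Write $\rho_m(D,N,h)$ for the supremum, over randomized online algorithms, of the infimum of ALG/OPT over instances with at most $m$ types. Write $\rho(D,N,h)$ when the number of types is unrestricted.

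**Plans.** A *configuration* of bin $u$ is a vector $c\in\mathbb Z_{\ge0}^V$ with $\sum_v r_{uv}^dc_v\le1$ for all $d$. Let $\mathcal C_u$ be the set of configurations, and let $\mathcal P=\prod_u\operatorname{conv}\mathcal C_u$, which is a polyhedron. A *plan* $S\in\prod_u\mathcal C_u$ reserves $S_{uv}$ slots for type $v$ in bin $u$. For nonnegative $x$ and $b$, define

$$x[v,\theta]=\sum_{u:\,w_{uv}>\theta}x_{uv},\qquad \Psi(x,b)=\sum_v\int_0^\infty\min\{x[v,\theta],b_v\}\,d\theta. \tag{1}$$

Note that $w\cdot x=\sum_v\int_0^\infty x[v,\theta]\,d\theta$. If $n_v$ items of each type $v$ arrive and each takes the best free slot of its type, plan $S$ earns $\Psi(S,n)$. The offline optimum for these counts is $\max_S\Psi(S,n)$.

### 2.1. Important Lemmas

We use the following standard facts, where $n\sim\mathrm{Poi}(\nu)$, $f\ge0$ and $c>0$:

$$\mathbb E[nf(n)]=\nu\,\mathbb E f(n+1), \tag{2}$$

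$$\mathbb E(Y-\mathbb EY)^+\le\tfrac12\sqrt{\operatorname{Var}Y},\qquad \mathbb E(Y-\mathbb EY-c)^+\le\frac{\operatorname{Var}Y}{4c}. \tag{3}$$

Call a nonnegative random variable $Y$ *$k$-steady* if $\operatorname{Var}Y\le k\,\mathbb EY$. Variables with values in $[0,k]$ are $k$-steady, and so are sums of independent $k$-steady variables. A random configuration is $k$-steady if each coordinate is. All proofs are in the appendices.

**Lemma 1 (Largest Count).** *If $Z_v\sim\mathrm{Poi}(z_v)$ and $z_v\ge z>0$ for all $v\in V$, then*

$$\mathbb E\max\Big\{1,\max_v\frac{Z_v}{z_v}\Big\}\le\Big(1+\sqrt{\ln(m+1)/z}\Big)^2.$$

**Lemma 2 (Filled Slots).** *Let $Y$ be $k$-steady with $k\ge1$, and let $n\sim\mathrm{Poi}(\nu)$ be independent of $Y$. For every positive $a\ge\nu$,*

$$\mathbb E\min\{Y,n\}\ge\frac{\nu}{(\sqrt a+\sqrt{2k})^2}\min\{\mathbb EY,a\}.$$

## 3. Online Multidimensional GAP

Our algorithm commits to one plan after sampling. This raises two difficulties. With arbitrarily many types, some rates will be badly overestimated, and an optimizer may favor exactly those types. Moreover, a fractional plan may use a type moderately on average while occasionally reserving far more slots than can be filled. The planning step handles the first difficulty, and the rounding step handles the second.

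**Algorithm 1: Sample, plan and reserve**

*Parameters:* $\alpha\in[0,1-h]$ with $s:=h+\alpha>0$, integers $q,J\ge1$, and $\varepsilon\in(0,1/2]$.

1. **Sampling.** Reject all items before time $\alpha$. Let $Z_v$ count the arrivals of type $v$ in $[-h,\alpha)$.
2. **Planning.** Set $b_v=(Z_v+q)/s$ and $\hat x=x(b)$, the solution of (4) below.
3. **Rounding.** Draw $j$ uniformly from $\{0,\dots,J\}$. Independently for each bin $u$, apply Lemma 5 to $\hat x_u$ and reserve the configuration $S^j$.
4. **Filling.** Give each later item the best free slot of its type. Reject it if there is none.

### 3.1. Planning Step

Let $\|x\|_v=\big(\int_0^\infty x[v,\theta]^{q+1}d\theta\big)^{1/(q+1)}$, which is convex on $\mathcal P$. For each positive vector $b$, fix an optimal solution $x(b)$ of

$$\max_{x\in\mathcal P}\ \Phi(x,b),\qquad \Phi(x,b)=w\cdot x-\sum_v\frac{\|x\|_v^{q+1}}{(q+1)\,b_v^q}. \tag{4}$$

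Since $\|x\|_v^{q+1}\ge w_{uv}x_{uv}^{q+1}$, the inequality $\Phi(x,b)\ge\Phi(0,b)=0$ forces $\|x\|_\infty\le C\max_vb_v$ for a constant $C$ independent of $b$. So the maximum is attained, and all expectations below are finite.

The penalty replaces the usual supply constraints. Its key property is that raising one estimate never increases the relative use of that type.

**Lemma 3.** *If $b$ and $b'$ differ only in coordinate $v$ and $b_v<b'_v$, then $\|x(b')\|_v/b'_v\le\|x(b)\|_v/b_v$.*

We can therefore treat estimation errors one type at a time, with no union bound.

**Lemma 4.** *Let $a_v=\mu_v+2q/s$. Then $\mathbb E\Psi(\hat x,a)\ge\frac q{q+1}\mathrm{OPT}$.*

### 3.2. Rounding Step

Put

$$R=\big(2\varepsilon^{-2}\ln(2D/\varepsilon)\big)^{1/J}. \tag{5}$$

We split each configuration into classes according to the number of copies of a type, with breakpoints $R,R^2,\dots,R^J$. Within a class, we average independent configurations. Averaging lowers the variance and respects the linear capacity constraints. Types with at least $R^J$ copies are small enough to be rounded independently.

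**Lemma 5.** *Every $y\in\operatorname{conv}\mathcal C_u$ is a sum of nonnegative vectors $y^0,\dots,y^J$ for which there are $(R/\varepsilon)$-steady random configurations $S^0,\dots,S^J\in\mathcal C_u$ with $\mathbb ES^j\ge(1-\varepsilon)^2y^j$.*

### 3.3. Parametric Competitive Ratio Analysis

Lemmas 2, 4 and 5 combine into our main guarantee.

**Theorem 1.** *For all $D\ge1$, $N>0$ and $h\in[0,1]$, and any numbers of bins and types, Algorithm 1 has competitive ratio at least*

$$\frac{(1-\varepsilon)^2}{J+1}\cdot\frac q{q+1}\cdot\frac{1-\alpha}{\Big(\sqrt{1+\frac{2q}{(h+\alpha)N}}+\sqrt{\frac{2R}{\varepsilon N}}\Big)^2},$$

*where $R$ is given by (5).*

## 4. Analysis for Special Cases

We now choose the parameters and give matching impossibility results.

### 4.1. Arbitrarily many types

The next two bounds hold even for one bin and known rates.

**Proposition 1.** *If $D\ge3$, then $\rho(D,N,h)\le1/2$ for all $N$ and $h$.*

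**Proposition 2.** *Let $N\ge1$, let $J\ge2$ be an integer, let $\varepsilon\in(0,1/2]$, and put $L=\lceil3N/\varepsilon^2\rceil$. If $\ln D\ge14\varepsilon^{-1}L^{J-1}\ln(J+1)$, then*

$$\rho(D,N,h)\le\frac{1+5\varepsilon}{(1-\varepsilon)(J+1)}.$$

In the instance behind Proposition 2, the offline optimum earns one unit from each of $J+1$ classes. An online algorithm earns little more than one unit in total. So the loss from keeping a single class in Algorithm 1 is unavoidable.

**Theorem 2.** *Let $D\ge3$. The following statements hold uniformly in $h\in[0,1]$.*

*(a) For all $N\ge1$, with absolute implied constants,*

$$\rho(D,N,h)=\Theta\Big(\min\Big\{1,\frac{\ln(1+N)}{\ln\ln D}\Big\}\Big).$$

*(b) Fix an integer $J\ge1$ and let $N\to\infty$ with $\ln D=o(N^J)$. If $J\ge2$, assume also that $N^{J-1}=o(\ln D)$. Then $\rho(D,N,h)\to1/(J+1)$.*

### 4.2. Few types and the value of historical data

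When $\ln m$ is small relative to $N$, all rates can be estimated together, and a simpler method suffices.

**Algorithm 2.** Replace Steps 2 and 3 of Algorithm 1 by the following step. Run a $\kappa$-approximation algorithm on the offline instance with $\hat n_v=\lceil Z_v/s\rceil$ items of each type $v$, and reserve its assignment.

**Proposition 3.** *For every $D$, Algorithm 2 has competitive ratio at least*

$$\kappa(1-\alpha)(1+\Delta)^{-8},\qquad \Delta=\sqrt{\frac{2+\ln(m+1)}{(h+\alpha)N}}.$$

With $\kappa=1$ and $s=\max\{h,1/2\}$, this is at least an absolute constant throughout the range $N>4\ln(2m)$ of Li et al. (2023, Theorem 1).

For fixed $D$, the single-bin problem has a polynomial-time approximation scheme (Frieze and Clarke 1984). The method of Fleischer et al. (2011) then achieves any fixed $\kappa<1-1/e$ in time polynomial in the size of the offline instance.

With $\kappa=1$ and a suitable $\alpha$, the loss has the optimal order.

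**Theorem 3.** *For $D\ge3$, $m\ge4$, $N>0$ and $h\in[0,1]$, with absolute implied constants,*

$$1-\rho_m(D,N,h)=\Theta\Big(\min\Big\{1,\Big(\frac{\ln m}{N}\Big)^{1/3},\Big(\frac{\ln m}{hN}\Big)^{1/2}\Big\}\Big).$$

*The last term is omitted when $h=0$. The upper bound on the loss also holds for $D\le2$.*

Historical data thus change the order of the loss precisely when $h\gg(\ln m/N)^{1/3}$.

### 4.3. Online matching problems

If each type fits only a few times in a bin, there is no need to split configurations.

**Corollary 1.** *Suppose that $N\ge1$ and no bin can hold more than $k$ items of any one type. Some online algorithm has competitive ratio*

$$1-O\Big(\min\{N^{-1/3},(hN)^{-1/2}\}+\sqrt{k/N}\Big),$$

*with an implied constant independent of $m$ and $D$.*

Edge-weighted matching is the case $k=1$. For $h=0$, Li et al. (2023, Corollary 2) obtain a ratio tending to $1-1/e$, with a failure bound that grows with $m$. Our ratio tends to one uniformly in $m$.

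## 5. Conclusions

For $D\ge3$ and $N\ge1$, we have determined the order of the optimal ratio. We have also found its limits between consecutive thresholds $\ln D\approx N^J$, and the rate at which it approaches one when types are few.

Three limitations remain. First, our guarantees give no improvement as $N\to0$. Second, for $D\le2$ and unrestricted $m$, we know only that the limit as $N\to\infty$ lies in $[1/2,1]$. Third, we give no polynomial-time version of Theorem 1. When $D$ is part of the input, even the offline problem cannot be approximated within $D^{1-\delta}$ in polynomial time for any $\delta>0$, unless NP = ZPP (Dean et al. 2005).

## Appendix A: Proofs for Section 2

### A.1. Proof of Lemma 1

Let $0<t<1$. Since $e^y-1\le y/(1-t)$ for $0\le y\le t$,

$$\mathbb Ee^{tzZ_v/z_v}=\exp\big(z_v(e^{tz/z_v}-1)\big)\le e^{tz/(1-t)}.$$

The same bound holds with the constant $1$ in place of $Z_v/z_v$. Bound the maximum of these $m+1$ exponentials by their sum and apply Jensen's inequality. The required expectation is then at most

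$$\frac{\ln(m+1)}{tz}+\frac1{1-t}.$$

With $c=\sqrt{\ln(m+1)/z}$ and $t=c/(1+c)$, this equals $(1+c)^2$. □

### A.2. Proof of Lemma 2

We may assume $y:=\mathbb EY>0$. Put $M=\max\{y,a\}$ and $H=\max\{Y,n+1\}$. For $n\ge1$ we have $\min\{Y,n\}=Yn/\max\{Y,n\}$. Hence (2) and the Cauchy–Schwarz inequality give

$$\mathbb E\min\{Y,n\}=\nu\,\mathbb E[Y/H]\ge\frac{\nu y^2}{\mathbb E[YH]}.$$

Now $H\le M+1+(n-\nu)^++(Y-y)^+$ and $Y(Y-y)^+\le(Y-y)^2+y(Y-y)^+$. By independence and (3),

$$\mathbb E[YH]\le y\Big(M+1+\tfrac12\sqrt\nu+k+\tfrac12\sqrt{ky}\Big)\le y\big(\sqrt M+\sqrt{2k}\big)^2\le\frac{yM}{a}\big(\sqrt a+\sqrt{2k}\big)^2.$$

The lemma follows because $ya/M=\min\{y,a\}$. □

## Appendix B: Proofs for Section 3

### B.1. Proof of Lemma 3

Write $x=x(b)$, $x'=x(b')$, $t=\|x\|_v$ and $t'=\|x'\|_v$. The claim is immediate if $t'\le t$, so assume $t'>t$. Let $g$ be the objective of (4) without the penalty for $v$. It is concave and is the same for $b$ and $b'$.

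Compare $x$ with $x+\sigma(x'-x)$ for $0<\sigma<1$. Optimality of $x$, concavity of $g$ and convexity of $\|\cdot\|_v$ give

$$\sigma\big(g(x')-g(x)\big)\le\frac{(t+\sigma(t'-t))^{q+1}-t^{q+1}}{(q+1)b_v^q}.$$

Dividing by $\sigma$ and letting $\sigma\to0$ yields $g(x')-g(x)\le(t'-t)(t/b_v)^q$. Exchanging the roles of the two solutions yields $g(x)-g(x')\le(t-t')(t'/b'_v)^q$. Adding these inequalities shows that $t'/b'_v\le t/b_v$. □

### B.2. Proof of Lemma 4

*Moments of the estimate.* Let $Z\sim\mathrm{Poi}(z)$ with $z=s\mu_v$. Then

$$\mathbb E(Z+q)^{-q}\le\mathbb E\frac{Z!}{(Z+q)!}=z^{-q}\Pr[Z\ge q]\le z^{-q}.$$

By (2), $\mathbb E(Z+c)^i\le(z+c)\,\mathbb E(Z+c+1)^{i-1}$ for $c>0$ and integers $i\ge1$. Iterating gives $\mathbb E(Z+q)^{q+1}\le(z+q)(z+2q)^q$. Therefore

$$\mathbb Eb_v^{-q}\le\mu_v^{-q},\qquad \mathbb Eb_v^{q+1}\le a_v^q\,\mathbb Eb_v. \tag{6}$$

*The estimated objective.* Let $x^*$ be the expectation of an optimal offline assignment. Then $x^*\in\mathcal P$, $w\cdot x^*=\mathrm{OPT}$ and $x^*[v,\theta]\le\mu_v$. In particular, $\sum_v\|x^*\|_v^{q+1}/\mu_v^q\le w\cdot x^*$. The first part of (6) gives

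$$\mathbb E\Phi(\hat x,b)\ge\mathbb E\Phi(x^*,b)\ge\frac q{q+1}\mathrm{OPT}. \tag{7}$$

*Replacing $b$ by $a$.* Fix $v$ and condition on the other coordinates of $b$, which are independent of $b_v$. Regard $\phi(b_v)=(\|x(b)\|_v/b_v)^{q+1}$ as a function on $(0,\infty)$. It is nonincreasing by Lemma 3. Hence

$$\|\hat x\|_v^{q+1}\big(b_v^{-q}-a_v^{-q}\big)=\phi(b_v)\Big(b_v-\frac{b_v^{q+1}}{a_v^q}\Big)\ge\phi(a_v)\Big(b_v-\frac{b_v^{q+1}}{a_v^q}\Big),$$

because the last factor has the sign of $a_v-b_v$. By (6), the right side has nonnegative conditional expectation. Summing over $v$ gives $\mathbb E\Phi(\hat x,a)\ge\mathbb E\Phi(\hat x,b)$.

Finally, on $y\ge0$ the function $y-y^{q+1}/((q+1)a_v^q)$ is at most $y$ and is maximized at $y=a_v$. So it is at most $\min\{y,a_v\}$. Thus $\Psi(\hat x,a)\ge\Phi(\hat x,a)$, and (7) completes the proof. □

### B.3. Proof of Lemma 5

Let $C$ be a finitely supported random configuration with mean $y$. For $j<J$, let $C^j$ keep the coordinates of $C$ that lie in $[R^j,R^{j+1})$ and set the others to zero. Let $C^J$ keep those that are at least $K:=R^J$. The vectors $y^j=\mathbb EC^j$ sum to $y$.

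*Case $j<J$.* Let $t=\lceil\varepsilon R^j\rceil$, take independent copies $C^{j,1},\dots,C^{j,t}$ of $C^j$, and set

$$S^j=\sum_{i=1}^t\big\lfloor C^{j,i}/t\big\rfloor,$$

rounding coordinatewise. This integer vector is dominated by an average of configurations, so it is a configuration. Each summand has entries at most $R^{j+1}/t\le R/\varepsilon$, so $S^j$ is $(R/\varepsilon)$-steady. For an integer $c\ge R^j$,

$$t\lfloor c/t\rfloor\ge c-(t-1)\ge(1-\varepsilon)c.$$

Hence $\mathbb ES^j\ge(1-\varepsilon)y^j$.

*Case $j=J$.* If $y_v^J>0$, then some configuration holds at least $K$ copies of $v$, so $r_{uv}^d\le1/K$ for all $d$. Put $f=(1-\varepsilon)y^J$, and draw independent Bernoulli variables $B_v$ with means $f_v-\lfloor f_v\rfloor$. Let $S^J=\lfloor f\rfloor+B$ if this is a configuration. Otherwise let $S^J=\lfloor f\rfloor$, which always is one. Each coordinate is a nonnegative constant plus a Bernoulli variable, and so is $1$-steady.

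Fix $v$ with $f_v>0$. Let $W_d$ be $K$ times the load of $\lfloor f\rfloor+B$ in dimension $d$, omitting the contribution of $B_v$. It is a sum of independent variables in $[0,1]$, some of them constant, and its mean is at most $(1-\varepsilon)K$. Markov's inequality applied to $(1-\varepsilon)^{-W_d}$ gives

$$\Pr[W_d>K-1]\le e^{\varepsilon K}(1-\varepsilon)^{K-1}\le2e^{-\varepsilon^2K/2}=\varepsilon/D.$$

The event that $W_d\le K-1$ for all $d$ thus has probability at least $1-\varepsilon$. It is independent of $B_v$ and implies that $\lfloor f\rfloor+B$ is feasible. Therefore $\mathbb ES_v^J\ge(1-\varepsilon)f_v=(1-\varepsilon)^2y_v^J$. □

### B.4. Proof of Theorem 1

Applying Lemma 5 in every bin gives a decomposition $\hat x=\sum_{j=0}^Jx^j$. Let $S$ be the reserved plan. The counts $n_v$ after time $\alpha$ are Poisson with means $(1-\alpha)\mu_v\le a_v$, and they are independent of $(Z,j,S)$.

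Given $Z$ and $j$, the bins are independent. So $S[v,\theta]$ is $(R/\varepsilon)$-steady, with mean at least $(1-\varepsilon)^2x^j[v,\theta]$. Since $\mu_v\ge N$, the coefficient in Lemma 2 is at least

$$\gamma=(1-\alpha)\Big(\sqrt{1+2q/(sN)}+\sqrt{2R/(\varepsilon N)}\Big)^{-2}.$$

Integrating over $\theta$ and summing over $v$,

$$\mathbb E[\Psi(S,n)\mid Z,j]\ge\gamma(1-\varepsilon)^2\,\Psi(x^j,a).$$

Subadditivity of $y\mapsto\min\{y,a_v\}$ gives $\sum_j\Psi(x^j,a)\ge\Psi(\hat x,a)$. Average over $j$ and $Z$, and apply Lemma 4. □

## Appendix C: Proofs for Section 4

Extra dimensions can always be added with zero demands. It therefore suffices to construct hard instances with at most $D$ dimensions.

### C.1. Proof of Proposition 1

Fix positive integers $M$ and $k$, and put $\eta=1/(3k)$. There is one bin, and there are two types for each $i\in[M]$:

- a *small* type with reward $1$ and demand $\frac1k(1,\eta^i,\eta^{M+1-i})$;
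- a *large* type with reward $k$ and demand $(0,1-\eta^i,1-\eta^{M+1-i})$.

The bin holds at most $k$ small items and at most one large item. A large item fits together with $k$ small items of the same index. A large item of index $i$ conflicts with every small item of index $i'\ne i$. Indeed, for $i'<i$ their load in the second dimension is at least $1-\eta^i+3\eta^i>1$, and for $i'>i$ the third dimension is violated in the same way.

Consider any online algorithm. Let $\tau$ be the time of its first acceptance and $I$ the index of that item. Set $\tau=I=1$ if it accepts nothing. If it never packs a large item, it earns at most $k$. Otherwise all its items have index $I$. Write $\mu_i$ for the rate of small type $i$. The strong Markov property at $\tau$ gives

$$\mathrm{ALG}\le k+1+\mathbb E[\mu_I(1-\tau)]. \tag{8}$$

Let all rates equal $N$, so that $\mathrm{ALG}\le k+1+N$. As $M\to\infty$, with probability tending to one some index receives a large item and $k$ small items. Hence $\mathrm{OPT}\to2k$, and $\rho\le(k+1+N)/(2k)$. Let $k\to\infty$. □

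### C.2. Proof of Proposition 2

*The instance.* Set

$$Q=\lceil6L^{J-1}/\varepsilon\rceil,\qquad G=\lfloor e^{3L^{2J}}\rfloor,\qquad H=18Q^5.$$

There are maps $\pi_1,\dots,\pi_H:[G]\to[Q]$ such that any two distinct elements collide under at most a $2/Q$ fraction of them. To see this, choose the maps independently and uniformly. By the Chernoff bound, a given pair fails with probability at most $e^{-H/(3Q)}=e^{-6Q^4}\le G^{-2}$, since $Q^4\ge L^{2J}$ for $J\ge2$. A union bound over pairs proves existence.

There is one bin. For each *group* $g\in[G]$ and *level* $j\in\{0,\dots,J\}$, there is a type $(g,j)$ with rate $N$ and reward $L^{-j}$. There is a dimension for each pair $(i,\varphi)$ with $i\in[H]$ and $\varphi:[Q]\to\{0,\dots,J\}$. In this dimension, type $(g,j)$ has demand $L^{-j}$ if $\varphi(\pi_i(g))=j$, and zero otherwise. Since $144\le Q\le7L^{J-1}/\varepsilon$, the number of dimensions is

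$$H(J+1)^Q\le(J+1)^{2Q}\le D.$$

*The offline optimum.* For any one group $g$, taking $L^j$ items of type $(g,j)$ at every level is feasible and earns $J+1$. For $N\ge1$ and integers $n\ge1$, we have $\Pr[\mathrm{Poi}(N)\ge n]\ge e^{-1}/n!\ge e^{-n^2}$. So each group independently receives all these items with probability $p\ge e^{-2L^{2J}}$. As $Gp\ge1/\varepsilon$,

$$\mathrm{OPT}\ge(1-e^{-1/\varepsilon})(J+1)\ge(1-\varepsilon)(J+1). \tag{9}$$

*Feasible packings.* Let $x_{gj}$ be the counts in a feasible packing. For each group that it uses, let $j(g)$ be the lowest level used. We claim that

$$\Lambda:=\sum_{g\text{ used}}x_{g,j(g)}L^{-j(g)}\le\frac1{1-\varepsilon}. \tag{10}$$

Let $A$ be the set of used groups with $j(g)<J$. For $i\in[H]$, let $\varphi_i(z)$ be the least $j(g)$ among used groups with $\pi_i(g)=z$, or $J$ if there is none. Then $\varphi_i(\pi_i(g))=j(g)$ unless $g$ collides under $\pi_i$ with a member of $A\setminus\{g\}$. Averaging the capacity constraints of the dimensions $(i,\varphi_i)$ over $i$ gives

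$$(1-2|A|/Q)\,\Lambda\le1.$$

This proves (10) whenever $|A|\le3L^{J-1}$. If $|A|$ were larger, we could keep exactly $3L^{J-1}$ groups of $A$ and discard everything else. The resulting feasible packing would have $\Lambda\ge3$, contrary to the case just proved. So (10) always holds.

*The online reward.* Now let $x$ be the packing of an online algorithm. Put $B=1+N+N/\varepsilon$, so that $B\le2N/\varepsilon\le\varepsilon(L-1)$. In a used group $g$, up to $B$ items at each level above $j(g)$ are together worth at most $BL^{-j(g)}/(L-1)\le\varepsilon L^{-j(g)}$. Hence the total reward is at most

$$(1+\varepsilon)\Lambda+\sum_{g,j}L^{-j}(x_{gj}-B)^+.$$

Condition on the history up to the first acceptance of type $(g,j)$. The number of later arrivals of this type is Poisson with mean at most $N$. Thus (3) gives

$$\mathbb E(x_{gj}-B)^+\le\Pr[x_{gj}\ge1]\cdot\mathbb E\big(\mathrm{Poi}(N)-N-N/\varepsilon\big)^+\le\frac\varepsilon4\Pr[x_{gj}\ge1].$$

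Also $\sum_{g,j}L^{-j}\mathbf 1[x_{gj}\ge1]\le2\Lambda$. By (10),

$$\mathrm{ALG}\le\frac{1+3\varepsilon/2}{1-\varepsilon}\le1+5\varepsilon.$$

Together with (9), this proves the proposition. □

### C.3. Proof of Theorem 2

*Part (a), lower bound.* In Theorem 1, take $\varepsilon=1/2$, $q=1$, $s=\max\{h,1/2\}$ and

$$J=\Big\lceil\frac{\ln(8\ln(4D))}{\ln(1+N)}\Big\rceil.$$

Then $R\le1+N\le2N$. The ratio is at least

$$\frac1{16(J+1)(\sqrt5+\sqrt8)^2}\ge\frac1{416(J+1)}.$$

For $D\ge3$ we have $\ln(8\ln(4D))\le3+\ln\ln D$. So $J+1=O(1+\ln\ln D/\ln(1+N))$, as required.

*Part (a), upper bound.* Take $\varepsilon=1/2$, so that $L=\lceil12N\rceil\le(1+N)^4$, and let $J=\lfloor\ln\ln D/(2\ln L)\rfloor$. If $J\ge2$, then $\ln D\ge L^{2J}\ge28L^{J-1}\ln(J+1)$, and Proposition 2 gives $\rho\le7/(J+1)$. This inequality is trivial for $J\le1$. Therefore $\rho\le56\ln(1+N)/\ln\ln D$. Also $\rho\le1$.

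*Part (b).* Fix $\varepsilon\in(0,1/2]$, and take $q=\lceil1/\varepsilon\rceil$ and $s=\max\{h,\varepsilon\}$. Since $\ln D=o(N^J)$, we have $R=o(N)$. Theorem 1 gives $\liminf\rho\ge(1-\varepsilon)^4/(J+1)$.

For $J=1$, Proposition 1 supplies the upper bound. For $J\ge2$, the hypothesis of Proposition 2 holds for all large $N$, because $N^{J-1}=o(\ln D)$. Let $\varepsilon\to0$. □

### C.4. Proof of Proposition 3

For $b\ge0$, let $\Gamma(b)=\max\{1,\max_vb_v/\mu_v\}$. For every $y\ge0$,

$$\frac{b_v}{\mu_v\Gamma(b)}\min\{y,\mu_v\}\le\min\{y,b_v\}\le\Gamma(b)\min\{y,\mu_v\}. \tag{11}$$

Let the plan $S^*$ maximize $\Psi(\cdot,\mu)$, with value $F$. It exists because entries above $\lceil\mu_v\rceil$ can be lowered to that value without loss. The right inequality in (11), Lemma 1 and $s\le1$ give

$$\mathrm{OPT}\le(1+\Delta)^2F.$$

Let $\hat S$ be the reserved plan. The approximation guarantee implies $\mathbb E[\Psi(\hat S,\hat n)\mid Z]\ge\kappa\Psi(S^*,\hat n)$. Using both sides of (11) and $\hat n_v\ge Z_v/s$,

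$$\mathbb E\Psi(\hat S,\mu)\ge\kappa\,\mathbb E\frac{\Psi(S^*,\hat n)}{\Gamma(\hat n)}\ge\kappa F\min_v\mathbb E\Big[\frac{Z_v}{s\mu_v}\Gamma(\hat n)^{-2}\Big].$$

By (2), the last expectation equals $\mathbb E\,\Gamma(\lceil(Z+e_v)/s\rceil)^{-2}$, where $e_v$ is the $v$th unit vector. By Lemma 1,

$$\mathbb E\,\Gamma\big(\lceil(Z+e_v)/s\rceil\big)\le\mathbb E\,\Gamma(Z/s)+\frac2{sN}\le(1+\Delta)^2.$$

Jensen's inequality now gives $\mathbb E\Psi(\hat S,\mu)\ge\kappa(1+\Delta)^{-4}F$.

Finally, condition on $\hat S$ and apply Lemma 2 to the constants $\hat S[v,\theta]$, with $k=1$, $a=\mu_v$ and $\nu=(1-\alpha)\mu_v$. Since $\sqrt{2/N}\le\Delta$,

$$\mathrm{ALG}\ge(1-\alpha)(1+\Delta)^{-2}\,\mathbb E\Psi(\hat S,\mu).$$

Combining the three estimates proves the claim. □

### C.5. Proof of Theorem 3

*Upper bound on the loss.* Let $\ell=2+\ln(m+1)$. There is nothing to prove if $\ell\ge N$. Otherwise apply Proposition 3 with $\kappa=1$ and $s=\max\{h,(\ell/N)^{1/3}\}$. Then

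$$\alpha\le\Delta=\min\big\{(\ell/N)^{1/3},(\ell/(hN))^{1/2}\big\},$$

and the loss is at most $\alpha+8\Delta\le9\Delta$.

*Lower bound on the loss.* First assume $N\ge10^4$. Use the types of Appendix C.1 with $M=\lfloor m/2\rfloor\ge2$ and $k=\lceil3N\rceil$. Put

$$\varepsilon=\min\Big\{1,\Big(\frac{\ln M}{4N}\Big)^{1/3},\Big(\frac{\ln M}{4hN}\Big)^{1/2}\Big\}\ge\frac{0.4}{\sqrt N}.$$

Under the law $P_0$, all rates equal $N$. Under $P_i$, for $i\in[M]$, the rate of small type $i$ is raised to $(1+\varepsilon)N$. Packing only items of index $i$ and using (3), we obtain under $P_i$

$$\mathrm{OPT}\ge k(1-e^{-N})+(1+\varepsilon)N-\tfrac12\ge k+(1+\varepsilon)N-1.$$

Also $\mathrm{OPT}\le2k\le8N$.

Fix an algorithm and let $A_i=\{I=i,\ \tau\le\varepsilon\}$. Since $(1+\varepsilon)(1-\varepsilon)\le1$, inequality (8) gives under $P_i$

$$\mathrm{ALG}\le k+1+N+\varepsilon N\,P_i(A_i).$$

The events $A_i$ are disjoint. They depend only on the algorithm's random choices and the arrivals in $[-h,\varepsilon]$. On this interval, the likelihood ratio of $P_i$ to $P_0$ is $(1+\varepsilon)^Xe^{-\varepsilon N(h+\varepsilon)}$, where $X$ counts arrivals of small type $i$. Its second moment under $P_0$ is

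$$\exp\big((h+\varepsilon)\varepsilon^2N\big)\le\sqrt M.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac1M\sum_iP_i(A_i)\le M^{1/4}\cdot\frac1M\sum_i\sqrt{P_0(A_i)}\le M^{-1/4}<0.85.$$

Hence, for some $i$, we have $\mathrm{OPT}-\mathrm{ALG}\ge0.15\varepsilon N-2\ge0.1\varepsilon N$, using $\varepsilon N\ge40$. It follows that $1-\rho_m\ge\varepsilon/80$. This has the required order, since $\ln M\ge\frac13\ln m$.

If $N<10^4$, the instances constructed for $10^4$ remain admissible. The loss is then at least a positive absolute constant. □

### C.6. Proof of Corollary 1

Replace Step 3 of Algorithm 1 by drawing, independently for each bin, a configuration with mean $\hat x_u$. Its entries are at most $k$, so it is $k$-steady. As in Appendix B.4, Lemmas 2 and 4 give a ratio of at least

$$\frac q{q+1}\cdot\frac{1-\alpha}{\big(\sqrt{1+2q/(sN)}+\sqrt{2k/N}\big)^2}.$$

Choose $s=\max\{h,N^{-1/3}\}$ and $q=\lceil\sqrt{sN}\rceil$. Then $\alpha$, $1/q$ and $q/(sN)$ are all $O((sN)^{-1/2})$, and $(sN)^{-1/2}=\min\{N^{-1/3},(hN)^{-1/2}\}$. □
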